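# Exact conditions for the strong consistency of M-estimators of location for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinova, González-Rodríguez and Van Aelst proved that M-estimators of location are strongly consistent for three classes of loss functions in finite-dimensional Hilbert spaces, and left the infinite-dimensional case open. We determine exactly the losses for which such a theorem holds in an infinite-dimensional separable Hilbert space. Let $\rho\not\equiv0$ be nondecreasing and left-continuous with $\rho(0)=\rho(0+)=0$, and let $w\ge1$ be nondecreasing with $w(r+1)=O(w(r))$. All M-estimators are strongly consistent, for every distribution with a finite $w$-moment and a unique M-location value, if and only if two conditions hold. First, $\rho(b)-\rho(a)\le Cw(b)(1+\rho(b-a))$ for some $C$ and all $a\le b$. Second, the intervals $[a,b]$ on which $\rho$ is constant and below its supremum satisfy $b^2-a^2\to0$ as $a\to\infty$. The Huber, Tukey and Hampel estimators converge to the set of M-location values under every distribution, whereas some differentiable losses covered by the finite-dimensional theorem fail in infinite dimension. For every unbounded loss, we also determine the finite sample breakdown point to within one observation.

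*Keywords:* breakdown point; functional data; Hilbert space; M-estimates of location; redescending loss; strong consistency

## 1. Introduction

An M-estimator of location for observations $X_1,\dots,X_n$ in a Hilbert space $\mathbb H$ is a minimizer of $h\mapsto\sum_i\rho(\|X_i-h\|)$. Sinova, González-Rodríguez and Van Aelst [15] studied these estimators as robust centers for functional data. Their Theorem 3.4 gives strong consistency when the population minimizer is unique and $\rho$ is a differentiable loss which is bounded, or lies between two parallel lines, or is subadditive and unbounded. The proof checks the conditions of Huber [6] and needs $\mathbb H$ to be locally compact, hence finite-dimensional. Removing this restriction is posed as a problem in [15, Section 6].

Several related strong laws are available. In spaces whose closed balls are compact, Schötz [13] treats powers and a class of convex losses, Park and Jung [12] treat continuous unbounded losses with a doubling property, and Aveni, Bladt and Mukherjee [1] treat convex losses, including data-dependent ones. In infinite dimension, Jaffe [8] covers $\rho(x)=x^p$, $p\ge1$, under a moment of order $p-1$. Schötz [14] obtains rates in Hadamard spaces for convex losses with a concave derivative. The closest work on non-convex losses is that of Cuesta and Matrán [3] and Lember [10] on $k$-centres, where the expected loss is assumed finite. These strong laws give sufficient conditions.

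The aim of this paper is to find conditions that are also necessary. Fix a *moment function*, that is, a nondecreasing $w:[0,\infty)\to[1,\infty)$ with $w(r+1)\le C_ww(r)$ for some constant $C_w$ and all $r$. Examples are $1$, $1+r^q$ and $e^r$. Put $\rho_\infty=\sup\rho$ and consider the following conditions.

**G($w$)** There is $C<\infty$ such that $\rho(b)-\rho(a)\le C\,w(b)\,(1+\rho(b-a))$ for all $0\le a\le b$.

**F** For each $t>0$ there is $R<\infty$ such that $\rho(\sqrt{r^2+t^2})>\rho(r)$ whenever $r>R$ and $\rho(r)<\rho_\infty$.

Our main result, Theorem 3.6, concerns the losses defined in Section 2, which need not be convex, continuous or strictly increasing. It states that, in an infinite-dimensional separable Hilbert space, uniqueness of the M-location value and $E\,w(\|X\|)<\infty$ imply strong consistency *if and only if* G($w$) and F hold. The choice $w\equiv1$ identifies the losses that need no moment assumption. Condition F is not needed in finite dimension, and it can fail for losses covered by [15]. Thus the theorem of [15] does not extend to infinite dimension as stated.

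The sufficiency proof follows a known route. We center the criterion as in [6, 9, 13], and use weak compactness, Skorokhod's representation and the passage from weak to norm convergence in the manner of [3, 8, 10]. For regular losses with finite expectation, this part overlaps with [3, 10]. The contributions here are the sharp moment function attached to an arbitrary loss, the exact treatment of flat parts, and the two converses. In the Hilbert setting, Theorem 3.2 contains the strong laws of [1, 8, 13] for a fixed loss of the distance.

In Section 2, we define the estimators and prove that they exist and can be chosen measurably. Section 3 contains the characterization. Section 4 deals with data-driven tuning and robustness, Section 5 gives examples, and Section 6 concludes.

## 2. Location M-estimators with a general loss function

Throughout, $\mathbb H\ne\{0\}$ is a real separable Hilbert space. The variables $X,X_1,X_2,\dots$ are independent with Borel law $P$ on $\mathbb H$. A *loss* is a nondecreasing, left-continuous function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=\rho(0+)=0$ and $\rho\not\equiv0$. Every loss is lower semicontinuous. Write
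$$D(x,h)=\rho(\|x-h\|)-\rho(\|x\|),\qquad J(h)=E\,D(X,h),\qquad J_n(h)=\frac1n\sum_{i=1}^nD(X_i,h).$$

**Definition 2.1.** A point $g\in\mathbb H$ is an *M-location value* if, for every $h\in\mathbb H$, the variable $\rho(\|X-h\|)-\rho(\|X-g\|)$ has an integrable negative part and an expectation in $[0,\infty]$. The set of M-location values is denoted by $M$, or by $M(\rho,P)$.

This agrees with the definition in [15] when the expected loss is finite somewhere. Moreover, if $D(X,h)^-$ is integrable for every $h$, then $M=\arg\min J$. Indeed, $D(X,g)$ is integrable both for $g\in M$ (take $h=0$) and for $g\in\arg\min J$ (since $J(0)=0$), and the expectation in the definition is then $J(h)-J(g)$.

**Definition 2.2.** An *M-estimator* is a sequence $(\hat g_n)$ of Borel functions of $(X_1,\dots,X_n)$ such that $\hat g_n$ minimizes $J_n$. For a given realization of the data, a sequence $(h_n)$ is *approximately minimizing* if $J_n(h_n)-\inf J_n\to0$.

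The measurability result in [15] assumes that $\mathbb H$ is $\sigma$-compact. This assumption can be dropped.

**Proposition 2.1.** *For every loss there is an M-estimator with values in the convex hull of the sample.*

**Proof.** Projecting $h$ onto the convex hull of $x_1,\dots,x_n$ increases none of the distances $\|x_i-h\|$. So it suffices to minimize
$$f(\mathbf x,\lambda)=\sum_i\rho\Big(\Big\|x_i-\sum_j\lambda_jx_j\Big\|\Big)$$
over $\lambda$ in the unit simplex. This function is jointly lower semicontinuous. By [2], a real Borel function on the product of a Polish space and a compact metric space, lower semicontinuous in the second variable, admits a Borel selection of minimizers in that variable. □

The moment that matters for a loss $\rho$ is given by
$$w_\rho(r)=\sup_{0\le a\le b\le r}\frac{\rho(b)-\rho(a)}{1+\rho(b-a)}.$$
This function is nondecreasing and $w_\rho\le\rho$. Condition G($w$) says that $w_\rho\le Cw$.

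**Lemma 2.2.** *For $x,h\in\mathbb H$ and $R\ge0$,*
$$D(x,h)\ge-w_\rho(\|x\|)\,\big(1+\rho(\|h\|)\big),\tag{1}$$
$$D(x,h)\ge-w_\rho(\|x\|)\,\big(2+\rho(R)+\rho((\|h\|-R)_+)\big),\tag{2}$$
$$|D(x,h)|\le w_\rho(\|x\|+\|h\|)\,\big(1+\rho(\|h\|)\big).\tag{3}$$

**Proof.** Inequalities (1) and (3) follow from $\big|\|x-h\|-\|x\|\big|\le\|h\|$. For (2), let $r=\|x\|$, $a=(r-\|h\|)_+$ and $c=\min(r,a+R)$. Then
$$-D(x,h)\le[\rho(r)-\rho(c)]+[\rho(c)-\rho(a)],$$
where $r-c\le(\|h\|-R)_+$ and $c-a\le R$. □

## 3. Strong consistency of M-estimators of location

### 3.1. A criterion for a given distribution

We start with a deterministic lemma. It allows the loss to vary, which will be needed in Section 4. Let $B_R=\{x:\|x\|<R\}$.

**Lemma 3.1.** *Let $\rho_n\to\rho$ pointwise be losses, and let $P_n\to P$ weakly be probability measures. Assume that $\int w_\rho(\|x\|)\,dP$ and all $\int w_{\rho_n}(\|x\|)\,dP_n$ are finite. Suppose that there is an unbounded set $\mathcal R$ of radii such that:*

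- *(A) $\int_{B_R}\rho_n(\|x\|)\,dP_n\to\int_{B_R}\rho(\|x\|)\,dP$ for each $R\in\mathcal R$;*
- *(B) $\eta(R):=\limsup_n\int_{B_R^c}w_{\rho_n}(\|x\|)\,dP_n\to0$ as $R\to\infty$ in $\mathcal R$.*

*Let $K_n(h)=\int[\rho_n(\|x-h\|)-\rho_n(\|x\|)]\,dP_n$, and suppose that $\limsup_nK_n(h_n)\le\inf J$. Then $(h_n)$ is bounded. Every subsequence has a further subsequence along which $h_n\to g$ weakly, $\|h_n-g\|\to t$ and $K_n(h_n)\to J(g)$, where $g\in M$ and*
$$\rho\Big(\sqrt{\|X-g\|^2+t^2}\Big)=\rho(\|X-g\|)\quad\text{a.s.}\tag{4}$$

**Proof.** By (1), $J$ and $K_n$ are well defined with values in $(-\infty,\infty]$. Also $\inf J\le J(0)=0$.

*Boundedness.* Suppose that $s_n=\|h_n\|\to\infty$ along a subsequence. Take $R\in\mathcal R$ with $\eta(R)<P(B_R)$, and put $\tau_n=\int_{B_R^c}w_{\rho_n}(\|x\|)\,dP_n$. Using $\|x-h_n\|\ge s_n-R$ on $B_R$ and (2) outside $B_R$, we get for large $n$
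$$K_n(h_n)\ge\big(P_n(B_R)-\tau_n\big)\rho_n(s_n-R)-\int_{B_R}\rho_n(\|x\|)\,dP_n-\tau_n\big(2+\rho_n(R)\big).$$
Since $B_R$ is open, $\liminf P_n(B_R)\ge P(B_R)$. By monotonicity, $\liminf\rho_n(s_n-R)\ge\rho_\infty$. Therefore
$$\inf J\ge\big(P(B_R)-\eta(R)\big)\rho_\infty-\int_{B_R}\rho(\|x\|)\,dP-\eta(R)\big(2+\rho(R)\big).$$
This is impossible if $\rho_\infty=\infty$. If $\rho_\infty<\infty$, letting $R\to\infty$ gives $\inf J\ge\rho_\infty-E\rho(\|X\|)$. However, since $\rho(0+)=0$, any $x_0$ in the support of $P$ satisfies
$$E\rho(\|X-x_0\|)<\rho_\infty,\tag{5}$$
which is a contradiction.

*Limits.* Let $S=\sup_n\|h_n\|$. Pass to a subsequence with $h_n\to g$ weakly and $\|h_n-g\|\to t$. If $x_n\to x$ in norm, then
$$\|x_n-h_n\|^2=\|x_n-g\|^2-2\langle x_n-g,h_n-g\rangle+\|h_n-g\|^2\to\|x-g\|^2+t^2=:r(x)^2.$$
For $0\le r'<r(x)$ we eventually have $\rho_n(\|x_n-h_n\|)\ge\rho_n(r')$. Left-continuity of $\rho$ thus yields
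$$\liminf_n\rho_n(\|x_n-h_n\|)\ge\rho(r(x)).$$

By Skorokhod's theorem [5, Theorem 11.7.2], there are random elements with laws $P_n$ that converge almost surely to one with law $P$. As $B_R$ is open, Fatou's lemma gives
$$\liminf_n\int_{B_R}\rho_n(\|x-h_n\|)\,dP_n\ge\int_{B_R}\rho(r(x))\,dP.$$
Together with (A) and (1), this shows that
$$\liminf_nK_n(h_n)\ge\int_{B_R}\big[\rho(r(x))-\rho(\|x\|)\big]\,dP-\eta(R)\big(1+\rho(S)\big).$$
The integrand is at least $D(x,g)$, whose negative part is integrable. Letting $R\to\infty$, we obtain
$$\inf J\ge\limsup_nK_n(h_n)\ge\liminf_nK_n(h_n)\ge E\big[\rho(r(X))-\rho(\|X\|)\big]\ge J(g)\ge\inf J.$$
All these terms are therefore equal, and they are finite since $-\infty<J(g)\le0$. Hence $g\in M$. Finally, $\rho(r(X))-\rho(\|X-g\|)$ is nonnegative with mean zero, which is (4). □

We call $g\in M$ *anchored* if (4) fails for every $t>0$. This means that moving away from $g$ orthogonally to the data has a positive expected cost.

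**Theorem 3.2.** *Let $\rho$ be a loss and suppose that $E\,w_\rho(\|X\|)<\infty$. Then $M$ is nonempty and bounded, and the following statements hold.*

- *(a) Almost surely, every approximately minimizing sequence is bounded and all its weak subsequential limits lie in $M$.*
- *(b) Suppose that $\dim\mathbb H<\infty$ or that every $g\in M$ is anchored. Then $M$ is compact and, almost surely, every approximately minimizing sequence satisfies $\operatorname{dist}(h_n,M)\to0$.*
- *(c) Suppose that $\dim\mathbb H=\infty$ and that some $g\in M$ is not anchored. Then, almost surely, there is an approximately minimizing sequence with no norm-convergent subsequence.*

**Proof.** Apply Lemma 3.1 with $\rho_n=\rho$ and $P_n=P$. A minimizing sequence for $J$ shows that $M\ne\emptyset$, and sequences in $M$ show that $M$ is bounded. Under the hypothesis of (b), the number $t$ in the lemma must be $0$, so $M$ is compact.

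Now let $P_n$ be the empirical law, so that $K_n=J_n$, and fix $g_0\in M$. Almost surely, $P_n\to P$ weakly [5, Theorem 11.4.1]. By the strong law of large numbers, almost surely (A) and (B) hold with $\mathcal R=\mathbb N$, and $J_n(g_0)\to\min J$. On this event, every approximately minimizing sequence satisfies $\limsup J_n(h_n)\le\min J$. The lemma gives (a) and (b). Applied to exact minimizers, it also gives $\inf J_n\to\min J$.

For (c), let (4) hold for some $g\in M$ and $t>0$. Choose an orthonormal sequence $(u_n)$ with $u_n$ orthogonal to $X_1-g,\dots,X_n-g$. Almost surely,
$$J_n(g+tu_n)=J_n(g)\to\min J.$$
Thus $(g+tu_n)$ is approximately minimizing, while its terms are at mutual distance $t\sqrt2$. □

**Remark 3.1.** The proof uses the strong law for countably many integrable functions only. Theorem 3.2 therefore also holds for stationary ergodic observations.

**Proposition 3.3.** *Suppose that $E\,w_\rho(\|X\|)<\infty$. Every $g\in M$ is anchored in each of the following cases:*

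- *(a) $\rho(r)<\rho(r')$ whenever $r<r'$ and $\rho(r)<\rho_\infty$;*
- *(b) F holds and $M$ contains no ball of positive radius.*

**Proof.** Suppose that (4) holds with $g\in M$ and $t>0$. In case (a), this forces $\rho(\|X-g\|)=\rho_\infty$ almost surely. Then $\rho$ is bounded, and (5) contradicts the minimality of $g$.

In case (b), take $R$ from F. Almost surely, either $\|X-g\|\le R$ or $\rho(\|X-g\|)=\rho_\infty$. Let $v$ satisfy $2R\|v\|+\|v\|^2\le t^2$. In the first event, $\|X-g-v\|^2\le\|X-g\|^2+t^2$. So in both events $\rho(\|X-g-v\|)\le\rho(\|X-g\|)$, and $g+v\in M$. Hence $M$ contains a ball. □

### 3.2. Necessity of the two conditions

When G($w$) fails, a single rare observation can outweigh the rest of the sample. We first record that G($w$) then fails even after a shift in its right-hand side:
$$\text{for all }K,L>0\text{ there are }a<b\text{ with}\quad\rho(b)-\rho(a)\ge K\,w(b)\,\big(1+\rho(b-a+L)\big).\tag{6}$$
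To see this, choose $a'<b'$ with
$$\rho(b')-\rho(a')>2K\big(1+\rho(2L)\big)\,w(b')\,\big(1+\rho(b'-a')\big),$$
and put $c=\min(b',a'+L)$. One of the intervals $[a',c]$ and $[c,b']$ carries at least half of this increment. In the first case, $c-a'+L\le2L$ and $w(c)\le w(b')$. In the second case, $c<b'$ and so $b'-c+L=b'-a'$. Either way, (6) holds for that interval.

**Proposition 3.4.** *Let $w$ be a moment function and suppose that G($w$) fails. There is a law with $E\,w(\|X\|)<\infty$ under which every M-estimator satisfies $\limsup_n\|\hat g_n\|=\infty$ almost surely. If $\dim\mathbb H=\infty$, this law can be chosen to have a unique M-location value.*

**Proof.** The loss is unbounded, since G($w$) fails. Choose $S$ with $\rho(S)\ge1$, and set $R_0=2S$ and $p_0=1$. Recursively for $k\ge1$, let $\delta_k=4^{-k}p_{k-1}$ and $L_k=k+R_{k-1}$. Take $a_k<b_k$ from (6) with $L=L_k$ and $K=2^{k+1}C_w^k/\delta_k$. Put
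$$r_k=b_k+k,\qquad R_k=\max(R_{k-1},r_k),\qquad p_k=\frac{\delta_k}{w(r_k)},\qquad n_k=\frac{2^{k+1}}{p_k}.$$
Since $w(r_k)\le C_w^kw(b_k)$, we have
$$\rho(b_k)-\rho(a_k)\ge n_k\big(1+\rho(b_k-a_k+L_k)\big).\tag{7}$$
Moreover, $\sum_{k\ge1}p_k\le\sum_{k\ge1}p_kw(r_k)\le1/3$ and $\sum_{j>k}p_j\le4^{-k}p_k$.

For now, let $Q_k$ be any law on $\{\|x\|=r_k\}$ for $k\ge1$, and let $Q_0$ be any law on $\{\|x\|\le R_0\}$. Define
$$P'=\Big(1-\sum_{k\ge1}p_k\Big)\delta_{\{0\}}+\sum_{k\ge1}p_kQ_k,\qquad P=\tfrac12P'+\tfrac12Q_0,$$
where $\delta_{\{0\}}$ is the point mass at the origin. Then $E\,w(\|X\|)<\infty$.

*The estimators are unbounded.* Generate each observation by first drawing a component of this mixture. Say that it has level $k\ge1$ if the component is $Q_k$, and level $0$ otherwise. Let $T_k$ be the index of the first observation of level $k$. Its mean is $2/p_k$, so $T_k>n_k$ has probability at most $2^{-k}$. An observation of higher level precedes it with probability at most $4^{-k}$. By the Borel–Cantelli lemma, almost surely for all large $k$, the index $n=T_k$ satisfies $n\le n_k$ and $\|X_i\|\le R_{k-1}$ for all $i<n$.

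For such $k$, let $h^*=(r_k-a_k)X_n/r_k$. Then $\|X_n-h^*\|=a_k$, and $\|X_i-h^*\|\le b_k-a_k+L_k$ for $i<n$. If $\|h\|\le k$, then $\|X_n-h\|\ge b_k$, and (7) gives
$$n\big(J_n(h)-J_n(h^*)\big)\ge\rho(b_k)-\rho(a_k)-n\rho(b_k-a_k+L_k)\ge n_k>0.$$
Thus $\|\hat g_{T_k}\|>k$ for all large $k$.

*Uniqueness in infinite dimension.* Let $(e_j)$ be an orthonormal sequence, and let $Q_k$ be uniform on $\{r_ke_1,\dots,r_ke_{N_k}\}$. By left-continuity, there is $\epsilon_k\in(0,r_k)$ with $\rho(r_k)-\rho(r_k-\epsilon_k)\le1/2$.

If $\|h\|\ge2r_k$, then $D(r_ke_j,h)\ge0$ for all $j$. Otherwise, $|\langle h,e_j\rangle|>\epsilon_k$ for at most $4r_k^2/\epsilon_k^2$ indices $j$, and the remaining indices satisfy $\|r_ke_j-h\|\ge r_k-\epsilon_k$. Hence, for $N_k$ large enough,
$$\sup_h\int D(x,h)^-\,dQ_k\le\frac12+\frac{4r_k^2\rho(r_k)}{\epsilon_k^2N_k}\le1.$$

It follows that $J'(h)=\int D(x,h)\,dP'$ is well defined and that $J'(h)\ge\frac23\rho(\|h\|)-\frac13$. Each function $\int D(x,\cdot)\,dQ_k$ is weakly sequentially lower semicontinuous and at least $-1$. By Fatou's lemma, $J'$ is weakly sequentially lower semicontinuous too. Since $J'(0)=0$ and $J'>0$ outside $B_S$, the function $J'$ has a minimizer $g\in B_S$.

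Let $z=\max\{r:\rho(r)=0\}$, so that $z<S$. Take for $Q_0$ a law whose support is the whole set $\{x:\|x-g\|=z\}$. Then $\int\rho(\|x-h\|)\,dQ_0$ vanishes at $h=g$. It is positive for $h\ne g$, because the support contains a point at distance greater than $z$ from $h$. Under $P$, the variable $D(X,h)^-$ is integrable for all $h$, and $J$ has the unique minimizer $g$. □

When F fails, the difficulty is different. We need a law that detects every fixed displacement of its center, although samples from it miss some displacements of a fixed size.

**Proposition 3.5.** *Let $\dim\mathbb H=\infty$, let $w$ be a moment function, and suppose that F fails. There is a symmetric law with $E\,w(\|X\|)<\infty$, with $E\rho(\|X-h\|)<\infty$ for all $h$, and with $M=\{0\}$, under which some M-estimator satisfies $\limsup_n\|\hat g_n\|>0$ almost surely.*

**Proof.** Let F fail for $t>0$. Taking right endpoints of intervals of constancy, we find $t<b_1<b_2<\cdots\to\infty$ such that $\rho$ is constant on $[\sqrt{b_k^2-t^2},b_k]$ and exceeds $\rho(b_k)$ to the right of $b_k$. Put $\gamma=t^2/5$ and $r_k=\sqrt{b_k^2-\gamma}$. Then
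$$\rho(y)=\rho(r_k)\ \text{ if }\ r_k^2-4\gamma\le y^2\le r_k^2+\gamma,\qquad \ell_k:=\rho\Big(\sqrt{r_k^2+2\gamma}\Big)-\rho(r_k)>0.\tag{8}$$

*Choice of dimensions.* For $N\ge3$, let $\Psi_N(\theta)$ be the probability that the first coordinate of a uniform point on the unit sphere of $\mathbb R^N$ exceeds $\theta$. This coordinate has a density $f_N(y)$ proportional to $(1-y^2)^{(N-3)/2}$. Since $(1-4y^2)/(1-y^2)\le1-3y^2$, we have for $0<\theta<1$
$$\Psi_N(\theta)=2\int_{\theta/2}^{1/2}f_N(2y)\,dy\le2\Big(1-\frac{3\theta^2}4\Big)^{(N-3)/2}\Psi_N(\theta/2).$$
Also $\Psi_N(\theta)=0$ for $\theta\ge1$. We can thus choose $N_1<N_2<\cdots$ such that
$$\rho(r_k)\,\Psi_{N_k}(\theta)\le\tfrac12\,\ell_k\,\Psi_{N_k}(\theta/2)\qquad\text{for all }\theta\ge2\sqrt\gamma/r_k.\tag{9}$$
Let $(e_j)$ be an orthonormal basis and $E_k=\operatorname{span}(e_1,\dots,e_{N_k})$. Let $S_k$ be the sphere of radius $r_k$ in $E_k$, and let $Q_k$ be the uniform law on $S_k$.

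*The criterion on one sphere.* For $v\in\mathbb H$, define
$$A=\{x:2\langle x,v\rangle>4\gamma+\|v\|^2\},\qquad A'=\{x:-2\langle x,v\rangle>2\gamma+\tfrac12\|v\|^2\}.$$
For $x\in S_k$ we have $\|x-v\|^2=r_k^2+\|v\|^2-2\langle x,v\rangle$. By (8), $D(x,v)\ge0$ outside $A$ and $D(x,v)\ge\ell_k$ on $A'$. So every law $\mu$ on $S_k$ satisfies
$$\int D(x,v)\,d\mu\ge\ell_k\,\mu(A')-\rho(r_k)\,\mu(A).\tag{10}$$

Let $v_k$ be the projection of $v$ onto $E_k$, and put
$$\theta_k=\frac{4\gamma+\|v\|^2}{2r_k\|v_k\|}\in\Big[\frac{2\sqrt\gamma}{r_k},\infty\Big].$$
Then $Q_k(A)=\Psi_{N_k}(\theta_k)$ and $Q_k(A')=\Psi_{N_k}(\theta_k/2)$. By (9), the right-hand side of (10) for $\mu=Q_k$ is at least $\frac12\ell_k\Psi_{N_k}(\theta_k/2)$. This has two consequences.

(i) $\int D(x,v)\,dQ_k\ge0$ for all $k$. If $v\ne0$, the inequality is strict for large $k$, because $\theta_k\to0$.

(ii) Put $\varepsilon_k=\ell_k\Psi_{N_k}(1/2)/\big(2(\ell_k+\rho(r_k))\big)>0$. If a law $\mu$ on $S_k$ differs from $Q_k$ by at most $\varepsilon_k$ on every half-space, then $\int D(x,v)\,d\mu\ge0$ for all $v$. Indeed, $A$ does not meet $S_k$ if $\theta_k\ge1$. If $\theta_k<1$, the right-hand side of (10) is at least $\frac12\ell_k\Psi_{N_k}(1/2)-\varepsilon_k(\ell_k+\rho(r_k))=0$.

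*The mixture.* Call a sample $k$-good if it lies in $S_1\cup\dots\cup S_k$ and, for each $j\le k$, the empirical law of its points in $S_j$ (if there are any) is within $\varepsilon_j$ of $Q_j$ on all half-spaces. Recall that empirical laws in a finite-dimensional space converge almost surely, uniformly over half-spaces [16].

Set $\pi_1=1$ and $n_0=0$. Given $\pi_1,\dots,\pi_k>0$, choose $n_k>n_{k-1}$ such that a sample of size $n_k$ from the normalization of $\sum_{j\le k}\pi_jQ_j$ is $k$-good with probability at least $1-2^{-k}$. Then choose
$$0<\pi_{k+1}\le\min\Big\{\frac{\pi_k}2,\ \frac{2^{-k-1}}{n_k},\ \frac{2^{-k}}{w(r_{k+1})+\rho(2r_{k+1})}\Big\}.$$
Let $P$ be the normalization of $\sum_k\pi_kQ_k$. It is symmetric and has the stated moments. By (i), $M=\{0\}$.

The first $n_k$ observations all lie in $S_1\cup\dots\cup S_k$ with probability at least $1-2n_k\pi_{k+1}\ge1-2^{-k}$. Conditionally on this event, they form a sample from the normalized partial mixture. Hence they are $k$-good with probability at least $1-2^{1-k}$, and almost surely this happens for all large $k$.

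For a $k$-good sample, (ii) gives $J_{n_k}\ge0$ everywhere, whereas (8) gives $J_{n_k}(\sqrt\gamma\,e_{N_k+1})=0$. Define $\hat g_{n_k}=\sqrt\gamma\,e_{N_k+1}$ whenever this point minimizes $J_{n_k}$, and use the estimator of Proposition 2.1 in all other cases. This is an M-estimator, and almost surely $\|\hat g_{n_k}\|=\sqrt\gamma$ for all large $k$. □

### 3.3. The characterization

**Theorem 3.6.** *Let $\rho$ be a loss and $w$ a moment function.*

*(a) Let $\mathbb H$ be separable and infinite-dimensional. The following statements are equivalent.*

- *(i) For every $X$ with $E\,w(\|X\|)<\infty$ and a unique M-location value $g$, every M-estimator satisfies $\|\hat g_n-g\|\to0$ almost surely.*
- *(ii) The loss satisfies G($w$) and F.*

*(b) In any separable $\mathbb H\ne\{0\}$, G($w$) holds if and only if every M-estimator is almost surely bounded for every $X$ with $E\,w(\|X\|)<\infty$. If G($w$) holds and $\dim\mathbb H<\infty$, then $\operatorname{dist}(\hat g_n,M)\to0$ almost surely for all such $X$.*

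**Proof.** Under G($w$), $E\,w(\|X\|)<\infty$ implies $E\,w_\rho(\|X\|)<\infty$. So (ii) implies (i) by Proposition 3.3(b) and Theorem 3.2(b). Propositions 3.4 and 3.5 show that (i) implies (ii). Part (b) follows from Theorem 3.2 and Proposition 3.4. □

## 4. Data-driven tuning and robustness

In practice, the tuning constants of the loss are chosen from the data. The next result allows both the loss and the distribution to vary.

**Theorem 4.1.** *Let $\rho$ be a continuous loss, and let $\rho_n\to\rho$ pointwise be losses with $C:=\sup_n\sup_rw_{\rho_n}(r)<\infty$. Let $P_n\to P$ weakly. If $\dim\mathbb H<\infty$ or every point of $M=M(\rho,P)$ is anchored, then*
$$\sup\{\operatorname{dist}(h,M):h\in M(\rho_n,P_n)\}\to0.$$

**Proof.** Passing to the limit gives $w_\rho\le C$. The convergence $\rho_n\to\rho$ is locally uniform, because the functions are monotone and the limit is continuous. Let $\mathcal R=\{R>0:P(\{\|x\|=R\})=0\}$. Skorokhod's representation and bounded convergence give (A). Since $\eta(R)\le C\,P(B_R^c)$, (B) holds too.

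For $g\in M$, (3) bounds the integrand of $K_n(g)$ uniformly in $x$ and $n$. The same argument therefore gives $K_n(g)\to J(g)$. Lemma 3.1 now applies to any $h_n\in M(\rho_n,P_n)$, and necessarily $t=0$. □

**Corollary 4.2.** *Let $\rho$ be a Huber, Tukey or Hampel loss [15, (3)–(5)], and let $P$ be any law on a separable Hilbert space. Then $M$ is nonempty and compact, and every M-estimator satisfies $\operatorname{dist}(\hat g_n,M)\to0$ almost surely. Moreover:*

- *(a) the convergence persists if the tuning constants are replaced by statistics that converge almost surely to those of $\rho$;*
- *(b) for fixed tuning constants and each $\delta>0$, there is $c>0$, depending on $\rho$, $P$ and $\delta$, such that $\Pr(\operatorname{dist}(\hat g_n,M)>\delta)\le e^{-cn}$ for all large $n$.*

**Proof.** Huber's loss with constant $a$ has increments at most $as\le\rho(s)+a^2/2$ over intervals of length $s$. Hence $w_\rho\le\max(1,a^2/2)$. For the other two families, $w_\rho\le\rho_\infty$. These bounds are locally uniform in the tuning constants, and all three families satisfy Proposition 3.3(a). Theorem 3.2 gives the first assertion. Theorem 4.1, applied to each realization of the data, gives (a).

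For (b), Theorem 4.1 provides a weakly open neighborhood $U$ of $P$ such that $M(\rho,Q)$ lies within distance $\delta$ of $M$ for all $Q\in U$. By Sanov's theorem [4, Theorem 6.2.10], the empirical law $P_n$ satisfies
$$\limsup_nn^{-1}\log\Pr(P_n\notin U)\le-\inf_{Q\notin U}\mathrm{KL}(Q\,|\,P).$$
The infimum is positive, since $\mathrm{KL}(\cdot\,|\,P)$ has weakly compact level sets and vanishes only at $P$. □

**Remark 4.1.** In [15, Remark 3.1], the tuning constants are empirical quantiles of the distances $\|X_i-m_n\|$ to an initial estimate $m_n$. These differ from the empirical quantiles of $\|X_i-m\|$ by at most $\|m_n-m\|$. So part (a) covers this rule whenever $m_n\to m$ almost surely and the relevant quantiles of $\|X-m\|$ are unique, positive and distinct.

Condition G($1$) also governs the breakdown point. Given a sample of size $n$, let $m^*$ be the least $m$ for which the set of all minimizers, over all replacements of $m$ observations, is unbounded. For an unbounded loss, put
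$$\omega(s)=\sup_{a\ge0}\,[\rho(a+s)-\rho(a)],\qquad\kappa=\limsup_{s\to\infty}\frac{\omega(s)}{\rho(s)}\in[1,\infty].$$

**Theorem 4.3.** *Let $\rho$ be an unbounded loss. Then $\kappa<\infty$ if and only if G($1$) holds. For every sample of size $n$, with the convention $n/\infty=0$,*
$$\frac n{1+\kappa}\le m^*\le\frac n{1+\kappa}+1.$$

**Proof.** Condition G($1$) says that $\omega\le C(1+\rho)$. Since $\omega$ is nondecreasing and $\rho$ is unbounded, this is equivalent to $\kappa<\infty$. Let the original observations have norms at most $R$.

Suppose that $\kappa<\infty$ and $m\kappa<n-m$. After any replacement of $m$ observations, every $h$ with $\|h\|=s>R$ satisfies
$$nJ_n(h)\ge(n-m)\big(\rho(s)-\omega(R)-\rho(R)\big)-m\,\omega(s).$$
The right-hand side is positive for all large $s$, independently of the replacement, whereas $J_n(0)=0$. So there is no breakdown.

Now suppose that $n/(1+\kappa)<m\le n$. Fix $S>0$ and put $L=S+R$. There are $a<b$ with
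$$m\big(\rho(b)-\rho(a)\big)>(n-m)\,\rho(b-a+L).$$
For $\kappa=\infty$, this follows from (6) with $w\equiv1$ and $K=n$. For $\kappa<\infty$, it follows from $m\kappa>n-m$ and $\rho(s+L)\le\rho(s)+\omega(L)$, on taking a suitable large $s=b-a$.

Move $m$ observations to $(b+S)u$, where $\|u\|=1$. The total loss is at least $m\rho(b)$ at every $h$ with $\|h\|\le S$. At $(b+S-a)u$, it is at most $m\rho(a)+(n-m)\rho(b-a+L)$, which is smaller. Thus every minimizer has norm greater than $S$, and $S$ was arbitrary. □

By Theorems 3.6(b) and 4.3, an unbounded loss has a positive asymptotic breakdown point exactly when its M-estimators are almost surely bounded under every distribution. Earlier breakdown results for unbounded losses, under shape or regular variation assumptions, include [7, 11, 14] and [15, Theorem 3.5].

## 5. Examples

**Example 5.1 (The classes of [15]).** All three classes satisfy G($1$). We have $w_\rho\le\rho_\infty$ for bounded losses and $w_\rho\le1$ for subadditive losses. If $cx-c_1\le\rho(x)\le cx+c_2$ with $c_1,c_2\ge0$, then $w_\rho\le\max(1,2c_1+c_2)$.

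Conditions C.1–C.3 of [15] make $\rho$ Lipschitz, so they already imply G($w$) for $w(r)=1+r$. Hence, under these conditions and the assumption $E\|X\|<\infty$ of [15, Definition 2.1], the restriction to three classes can be dropped in finite dimension. In infinite dimension, it must be replaced by F.

**Example 5.2 (Failure in infinite dimension).** The losses
$$\rho_1(x)=\int_0^x(\sin y)_+\,dy,\qquad\rho_2(x)=\int_0^xe^{-y}(\sin y)_+\,dy$$
satisfy C.1–C.3 of [15]. The first stays within a bounded distance of $x/\pi$ and the second is bounded, so Theorem 3.4 of [15] covers both. They are constant on each interval $[(2k-1)\pi,2k\pi]$ and never attain their suprema, so F fails. By Proposition 3.5, each has an inconsistent M-estimator in $L^2([0,1])$, for a symmetric law with $Ee^{\|X\|}<\infty$ and a unique M-location value.

**Example 5.3 (Convex and discontinuous losses).** For a convex loss, $s\le C(1+\rho(s))$ for some $C$ and all $s$. Therefore $w_\rho(r)\le C\rho'_-(r)$, where $\rho'_-$ is the left derivative. For $\rho(x)=x^p$ with $p>1$, $w_\rho(r)$ is of exact order $r^{p-1}$, which recovers the moment in [8, 13].

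The loss $\rho(x)=\mathbf 1\{x>c\}$, $c>0$, satisfies G($1$) and F. So the center of a closed ball of radius $c$ containing the most observations is strongly consistent whenever the most probable such ball is unique.

**Example 5.4 (A bounded derivative does not ensure robustness).** Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on the intervals $[4^k,4^k+k]$, and equal to $0$ outside the intervals $[4^k-1,4^k+k+1]$, $k\ge1$. The loss
$$\rho(x)=\log(1+x^2)+\int_0^x\chi(y)\,dy$$
is strictly increasing and satisfies C.1–C.3 of [15]. Since $\rho(s)=O(\log^2s)$ and $\omega(s)\ge s$, we have $\kappa=\infty$. Its breakdown point is $1/n$, and under some heavy-tailed law its M-estimators are almost surely unbounded, even on the real line.

## 6. Concluding remarks

We have characterized the losses whose M-estimators are strongly consistent in an infinite-dimensional separable Hilbert space, over the laws with a given finite moment and a unique M-location value. The increments of the loss determine which moment is needed. Its distant flat parts determine whether uniqueness is enough to give convergence in norm.

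The necessity of G($w$) refers to a whole class of distributions. We do not claim that $E\,w_\rho(\|X\|)<\infty$ is necessary for each individual law. The results also concern global and approximately global minimizers, and for a non-convex loss the reweighting algorithm of [15] may stop at another stationary point. Finally, the form of F reflects the Pythagorean identity, and it would be of interest to find its counterpart in other function spaces.
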